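\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wmin}{\underline{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Solving a Mixture of Many Linear Equations\\ in Polynomial Time under an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $k$ vectors in $\R^p$ from unlabeled linear equations whose covariates have an unknown, non-Gaussian distribution. We give an algorithm that recovers the vectors exactly in time polynomial in both $p$ and $k$, from a number of samples nearly linear in $p$. The vectors may be linearly dependent. The covariate distribution can be any sub-Gaussian law of which an inverse-polynomial fraction has been smoothed by Gaussian noise of constant variance. For vectors at constant separation, it can also be any well-conditioned log-concave law. The algorithm remains consistent when the responses carry noise of unknown distribution and of size comparable to the separation. Without linear independence, earlier algorithms took quasi-polynomial time for exactly Gaussian covariates, and time exponential in $k$ for covariates of this generality. The method couples compressed moment tensors with sample weights found by convex programming. The key step raises the accuracy of a compressed model to any fixed power without using data, which stops errors from compounding.
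\end{abstract}

\section{Introduction}
Let $\beta_1,\ldots,\beta_k\in\R^p$ be unknown. We observe independent pairs $(y_i,x_i)$ with
\begin{equation}\label{eq:model}
y_i=\ip{x_i}{\beta_{Z_i}}+\eta_i,\qquad \Prob[Z_i=j]=\omega_j,\qquad x_i\sim\cD .
\end{equation}
The label $Z_i$ and the noise $\eta_i$ are hidden, and the pair $(Z_i,\eta_i)$ is independent of $x_i$. We call $\cD$ the \emph{design}. The case $\eta_i=0$ is the mixed linear equation problem, and the general case is mixed linear regression. On worst-case data the problem is NP-hard already for $k=2$ \cite{YCS14}.

Yi, Caramanis and Sanghavi \cite{YCS16} asked what it takes to recover the parameters exactly and efficiently when $k$ is large. Their algorithm needs two assumptions: the parameters are linearly independent in a quantitative sense, and $\cD=\cN(0,I_p)$. Later work removed the first assumption at super-polynomial cost, and the fastest algorithms all rely on the second. Their moment formulas are instances of Gaussian integration by parts, which become biased when the design changes. In regression, however, one seldom knows the distribution of the covariates. Can both assumptions be removed at polynomial cost?

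We show that they can, for a nonparametric class of designs. Suppose that $\cD$ is sub-Gaussian, and that with probability $\alpha$ a covariate has the form $\xi+g$, where $\xi$ is arbitrary and $g\sim\cN(0,I_p)$ is independent of $\xi$. Nothing else about $\cD$ is known, including which samples have this form. Let the parameters lie in the unit ball, at mutual distance at least $\Delta$, with weights at least $\wmin$. In the noiseless case we recover them exactly from
\[
n=p\cdot\mathrm{poly}(k,1/\wmin,1/\Delta,1/\alpha,\log p)
\]
samples, in time polynomial in $n$. With unknown sub-Gaussian noise of size $O(\Delta)$, we reach any accuracy $\varepsilon$ at an extra cost $\mathrm{poly}(1/\varepsilon)$. If $\Delta$ is a constant, the law of $\xi+g$ can be replaced by any density whose logarithm has bounded Hessian.

The algorithm locates the parameters at finer and finer scales. Near each current estimate $a$ it keeps a compressed model of the functions $x\mapsto\ip{x}{\beta_j-a}^s$, for $s$ up to logarithmic order. A convex program built from these models assigns weights to the samples. The weighted samples give moments at the next scale, and the moments give new estimates and new models. The difficulty is that model error enters the moments, and the new model is accurate only to a fractional power of that error. A direct iteration would lose all accuracy after a few rounds. We prevent this with a truncated Neumann series, which raises the model error to any fixed power at a polynomial cost in size.

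\subsection{Comparison to Prior Art}
For standard Gaussian design, \cite{YCS16} obtains exact recovery from $\widetilde O(k^{10}p)$ samples when the parameters are nearly orthonormal and the weights are balanced. Its bounds become infinite for linearly dependent parameters. Under separation alone, Li and Liang \cite{LL18} need time exponential in $k$. Chen, Li and Song \cite{CLS20} reduce the dependence to $\exp(\widetilde O(\sqrt k))$, and Diakonikolas and Kane \cite{DK20} to quasi-polynomial. The last is the best published bound for parameter recovery that we know of. (The model of \cite{LL18} lets each component have its own Gaussian covariance, which we do not cover.) For density estimation with Gaussian noise of variance $\sigma^2$, \cite{DK24} achieves $\mathrm{poly}(p,k)(1/\varepsilon)^{O(1/\sigma^2)}$, which degenerates in the noiseless limit. Fully polynomial algorithms have recently been found for two neighboring Gaussian problems, positive ReLU networks \cite{DDWZ26,Z26} and location mixtures \cite{TH26}.

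Much less is known for other designs. The convex program of \cite{CYC14} treats $k=2$. Chaganty and Liang \cite{CL13} regress powers of $y$ on tensor powers of $x$, and need linear independence. Sedghi, Janzamin and Anandkumar \cite{SJA16} need linear independence and the score functions of $\cD$. List-decodable regression \cite{KKK19,RY20} applies to certifiably anti-concentrated designs and takes time $p^{\mathrm{poly}(k)}$.

Several of our ingredients are borrowed. Compression of tensor powers by successive projections is due to Liu and Li \cite{LL22} and was developed in \cite{DK24}. Fourier transforms of residuals are used in \cite{CLS20}. A loop that refines, tests and prunes a list of candidates appears in \cite{DDWZ26}, as do complex Gaussian probes. Balancing weights come from causal inference, see \cite{AIW18}, and reweighting against a semi-random design appears in \cite{CG18}. We also use the theorem of Hua, Song and Tudose \cite{HST26} that every centered sub-Gaussian vector is a multiple of a sum of three Gaussian vectors.

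Three steps are new. We prove that the compressed model is accurate on every sub-Gaussian design (Lemma~\ref{lem:gauge} and Theorem~\ref{thm:chart}). We amplify that accuracy (Lemma~\ref{lem:amp}). We then estimate localized moments of logarithmic order without knowing the design (Theorem~\ref{thm:bal}).

\subsection{Notation and Outline}
The pairing $\ip zu=\sum_l z_lu_l$ is bilinear, also for complex vectors and tensors, and $\|\cdot\|$ is the Euclidean, Frobenius or (with subscript op) operator norm. A real random variable $X$ is $K$-sub-Gaussian if $\E e^{X^2/K^2}\le2$. A random vector is $K$-sub-Gaussian if all unit projections of its real and imaginary parts are. The letters $g,g'$ denote independent $\cN(0,I_p)$ vectors, and $\zeta$ denotes a standard complex Gaussian vector, distributed as $(g+\ii g')/\sqrt2$. For a polynomial $b(u)=\sum_s\ip{T_s}{u^{\otimes s}}$ with symmetric tensors $T_s$, put $\|b\|_*=\sum_s\|T_s\|$. Running times refer to real arithmetic, with elementary functions, Gaussian sampling and eigendecomposition available at their usual cost.

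Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:theory} states the guarantees. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:tech}. Section~\ref{sec:aux} collects the standard and cited facts that we use.

\section{Algorithm}\label{sec:alg}
The algorithm has an integer parameter $m$, logarithmic in the size of the problem, so that $e^{O(m)}$ means polynomial. It sees the data only through the following quantities. Given a point $a$ and a scale $r$, put $u_j=(\beta_j-a)/r$. For a real polynomial $b$ and $v\in\R^p$, define the \emph{local average}
\begin{equation}\label{eq:psi}
\Psi_{a,r}(b,v)=\sum_{j=1}^k\omega_jG(u_j),\qquad G(u)=b(u)\exp\big(-m\|u\|^2+\sqrt{2m}\,\ip vu\big).
\end{equation}
For vector or matrix valued $b$ this is taken entrywise. We write $\widehat\Psi$ for the estimate returned by Algorithm~\ref{alg:bal}.

\subsection{Charts and Amplification}
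A \emph{chart} is a list of real matrices $V_1,\ldots,V_m$, each with at most $k$ columns, which are orthonormal. It defines polynomial maps
\[
\phi_0=1,\qquad \chi_s(z)=\phi_{s-1}(z)\otimes z,\qquad \phi_s(z)=V_s^\top\chi_s(z).
\]
Thus $\phi_s(z)=U_s^\top z^{\otimes s}$ for a matrix $U_s$ with orthonormal columns, which is never formed. Every coordinate of $\phi_s$ and of $\chi_s$ has $\|\cdot\|_*\le1$. The \emph{empty chart} has no columns at all.

\begin{algorithm}[H]
\caption{Chart Construction at a point $a$ and scale $r$}\label{alg:chart}
\begin{algorithmic}[1]
\For{$s=1,\ldots,m$}
\State $\widehat\Sigma_s\gets\widehat\Psi_{a,r}(\chi_s\chi_s^\top,0)$, symmetrized.
\State $V_s\gets$ orthonormal eigenvectors of $\widehat\Sigma_s$ with eigenvalue above $e^{-30m}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A chart approximates $\ip zu^s$ by $f_s=\ip{\phi_s(z)}{\phi_s(u)}$. Equivalently, $F(X)=\sum_{s=0}^mf_sX^s$ is an approximate inverse of $1-\ip zuX$. To improve it, let $E(X)=1-(1-\ip zuX)F(X)$, and for an integer $J\ge1$ define
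\begin{equation}\label{eq:kappa}
\kappa^J_s(z,u)=\text{the coefficient of $X^s$ in }F\cdot(1+E+\cdots+E^{2J-1}).
\end{equation}
With $f_{m+1}=0$, we have $E=\sum_{s=1}^{m+1}(\ip{\chi_s(z)}{\chi_s(u)}-f_s)X^s$. Multiplying out gives an explicit expansion
\begin{equation}\label{eq:expand}
\kappa_s^J(z,u)=\sum_{P\in\mathcal P^J_s}\pm P(z)P(u).
\end{equation}
Here $\mathcal P_s^J$ is a list of homogeneous polynomials of degree $s$, each a product of at most $2J$ coordinates of the maps $\phi_i$ and $\chi_i$.

\subsection{Balancing Weights}
Suppose we hold a set $\cC$ of \emph{centers}, each with a chart at scale $R$, and want a local average at a smaller scale $r=R/\lambda$. Without noise, the conditional mean of $e^{\ii t(y-\ip xa)/r}$ given $x$ is $\sum_j\omega_je^{\ii t\ip x{u_j}}$. For a polynomial $B$, the operator $B(\nabla/\ii t)$ multiplies the $j$-th term by $B(u_j)$. We choose $B\approx G$ and look for sample weights that imitate this operator on the functions described by the charts. The leftover factors $e^{\ii t\ip x{u_j}}$ are removed by combining several frequencies $t$.

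The combination is given by the polynomial
\begin{equation}\label{eq:window}
\psi(w)=\sum_{l=q}^{2q}\binom{2q}{l}w^l(1-w)^{2q-l}=:\sum_{l=q}^{2q}\gamma_lw^l ,
\end{equation}
with frequencies $t_l=l\tau$. Here $q\asymp m$ and $\tau\asymp m^{-1/2}$ are fixed in Section~\ref{sec:pfbal}. The other parameters are
\begin{gather*}
n_1=\lceil e^{\lambda^{1.1}m}\rceil,\quad J=\lceil\lambda^{1.6}\rceil,\quad H=e^{\lambda^{1.7}m},\quad M=\lceil\lambda^{1.8}\rceil m,\\
J'=\lceil\lambda^{1.9}\rceil,\quad \epsilon_0=e^{-\lambda^{1.95}m},\quad n=\lceil e^{\lambda^2m}\rceil .
\end{gather*}
The ratio $\lambda$ will be a large constant. The exponents are spaced so that each quantity absorbs the losses caused by the earlier ones.

\begin{algorithm}[H]
\caption{Estimation of $\Psi_{a,r}(b,v)$ by Balancing Weights}\label{alg:bal}
\begin{algorithmic}[1]
\State If no center is within $R/8$ of $a$, return $0$. Otherwise let $a_0$ be such a center. Call a center \emph{near} if it is within $R/4$ of $a$, and \emph{far} otherwise.
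\State Put $d_0=(a-a_0)/R$ and $z_i=\sqrt{2m}(v+\ii g_i)$, with independent $g_i\sim\cN(0,I_p)$. Using the chart at $a_0$, define
\[
B(u)=\frac{b(u)}{n_1}\sum_{i=1}^{n_1}e^{-\lambda\ip{z_i}{d_0}}\sum_{s=0}^{Jm}\frac{\lambda^s}{s!}\,\kappa^J_s\Big(z_i,\frac u\lambda+d_0\Big).
\]
\State For each center $a'$, put $d_{a'}=(a'-a)/r$. Using its chart, let $\cF_{a'}$ consist of the polynomials $z\mapsto P(z/\sqrt m)$ with $P\in\mathcal P_s^{J'}$ and $0\le s\le M$.
\State Draw $n$ fresh samples $(y_i,x_i)$ and independent $\zeta_1,\ldots,\zeta_n$. Put $\cT_{a'l}=0$ for far $a'$, and
\[
\cT_{a'l}f(x)=\frac1n\sum_{i=1}^nB\Big(d_{a'}+\frac{\bar\zeta_i}{\ii t_l}\Big)f(x+\zeta_i)\quad\text{for near }a'.
\]
\State Find $\pi\in[0,1/\alpha]^n$ and complex $h_{il}$ such that $|\frac1n\sum_i\pi_i-1|\le\epsilon_0$, and such that for all $q\le l\le 2q$, $a'\in\cC$ and $P\in\cF_{a'}$ we have $\frac1n\sum_i|h_{il}|^2\le H^4$ and $|\Gamma_{a'l}(P)|\le\epsilon_0$, where
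\[
\Gamma_{a'l}(f)=\frac1n\sum_{i=1}^ne^{\ii t_l\ip{x_i}{d_{a'}}}\big(h_{il}f(x_i)-\pi_i\,\cT_{a'l}f(x_i)\big).
\]
\State Return the real part of $\sum_l\gamma_l\,\frac1n\sum_ih_{il}\exp\big(\ii t_l(y_i-\ip{x_i}a)/r\big)$.
\end{algorithmic}
\end{algorithm}

Step 5 is a convex feasibility problem that does not involve the responses. The variables $\pi_i$ let the program select the smooth part of the design.

\subsection{Multiscale Refinement}
The outer loop uses a constant $L$, which is a power of $4$. Each round improves the centers by a factor $L$ and then builds charts at the next scale. All local averages in a round are estimated from the current $\cC$, $R$ and charts.

\begin{algorithm}[H]
\caption{Multiscale Refinement to accuracy $\varepsilon$}\label{alg:main}
\begin{algorithmic}[1]
\State $R\gets Le^{2m}$ and $\cC\gets\{0\}$, with the empty chart.
\Loop
\State $\cC'\gets\cC$ and $r_0\gets R/L$.
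\For{$\log_4L$ iterations}
\State $r\gets r_0/100$. For each $a\in\cC'$ draw $\lceil e^{10300m}\rceil$ vectors $v\sim\cN(0,I_p)$.
\State Whenever $\widehat\Psi_{a,r}(1,v)\ge e^{-3m}$, form the candidate $a+r\,\widehat\Psi_{a,r}(u,v)/\widehat\Psi_{a,r}(1,v)$.
\State Keep the candidates $a''$ with $\widehat\Psi_{a'',5r}(1,0)\ge e^{-3m}$.
\State $\cC'\gets$ a maximal set of kept candidates with mutual distances above $20r$.
\State $r_0\gets r_0/4$. If $r_0\le\varepsilon$, return $\cC'$.
\EndFor
\State Run Algorithm~\ref{alg:chart} at each point of $\cC'$ at scale $R/L$. Then set $\cC\gets\cC'$ and $R\gets R/L$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}
We assume $\|\beta_j\|\le1$ and $\omega_j\ge\wmin>0$ for all $j$. Given $Z_i=j$, the noise is $\nu$-sub-Gaussian. Its law is unknown and may depend on $j$. The following condition is in force throughout.

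\begin{condition}[Design]\label{cond}
The law $\cD$ is $K$-sub-Gaussian, with $K\ge1$. Moreover $\cD=\alpha\cD_0+(1-\alpha)\cD_1$ for some $\alpha\in(0,1]$ and probability laws $\cD_0,\cD_1$, where one of the following holds.
\begin{enumerate}
\item[(a)] $\cD_0$ is the law of $\xi+g$, with $g\sim\cN(0,I_p)$ independent of $\xi$.
\item[(b)] $\cD_0$ has density $e^{-\Phi}$, with $\Phi\in C^2(\R^p)$ and $\|\nabla^2\Phi\|_{\rm op}\le1$ everywhere.
\end{enumerate}
\end{condition}

The algorithm is given only $k,\wmin,\alpha,K$ and the accuracy and confidence parameters. Any other constant smoothing variance or Hessian bound reduces to this one by rescaling $x$ and $y$. Case (a) includes Gaussians with unknown well-conditioned covariance and bounded mean, mixtures of any number of them, and Gaussian perturbations of the uniform law on $\{\pm1\}^p$. Case (b) includes every log-concave law with bounded mean and $cI\preceq\nabla^2\Phi\preceq I$. Both cases are stable under multiplying the density by any function bounded above and below.

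Take $m$ to be an integer with
\begin{equation}\label{eq:m}
m\ge100\log\frac{2pk\log(4/\varepsilon)}{\alpha\,\wmin\,\delta},
\end{equation}
the least one unless stated otherwise. The error $\mathcal E(\cC)$ of a finite set $\cC$ is its Hausdorff distance from $\{\beta_1,\ldots,\beta_k\}$.

\subsection{Analysis of Charts}
Fix a point $a$. Let $\Pi_s$ be the orthogonal projection onto $W_s=\mathrm{span}\{(\beta_j-a)^{\otimes s}:j\le k\}$. For $z\in\mathbb C^p$ define
\[
N_a(z)=\max\Big\{\frac{\|z\|}{\sqrt p},\ \max_{j:\beta_j\ne a}\frac{|\ip z{\beta_j-a}|}{\|\beta_j-a\|},\ \max_{1\le s\le m}\big(e^{-m}\|\Pi_sz^{\otimes s}\|\big)^{1/s}\Big\}.
\]
This function is homogeneous of degree one and is used only in the analysis. A covariate has Euclidean norm of order $\sqrt p$, but its $N_a$ is of order $\sqrt m$.

\begin{lemma}[Size of Sub-Gaussian Vectors]\label{lem:gauge}
Let $z$ be a $K'$-sub-Gaussian vector in $\mathbb C^p$. For every $T\ge m$ and an absolute constant $C$,
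\[
\Prob\big[N_a(z)>CK'\sqrt T\big]\le e^{-T}\qquad\text{and}\qquad\|N_a(z)\|_{L^T}\le CK'\sqrt T .
\]
\end{lemma}

We call a chart \emph{accurate at $(a,r)$} if, for all $z\in\mathbb C^p$, all $s\le m$, and all $j$ such that $u_j=(\beta_j-a)/r$ has norm at most $1$,
\begin{equation}\label{eq:acc}
\|\phi_s(z)\|\le e^{7m}N_a(z)^s,\qquad\big|\ip{\phi_s(z)}{\phi_s(u_j)}-\ip z{u_j}^s\big|\le e^{-2m}N_a(z)^s .
\end{equation}

\begin{theorem}[Charts]\label{thm:chart}
If every local average in Algorithm~\ref{alg:chart} is estimated within $e^{-50m}$, then its output is a chart that is accurate at $(a,r)$.
\end{theorem}

The theorem turns error $e^{-50m}$ into error $e^{-2m}$. The next lemma more than makes up for this loss.

\begin{lemma}[Amplification]\label{lem:amp}
Consider a chart accurate at $(a,r)$. For all $J\ge1$, $s\le Jm$, $z\in\mathbb C^p$ and $\|u_j\|\le1$,
\[
|\kappa_s^J(z,u_j)-\ip z{u_j}^s|\le e^{-Jm}N_a(z)^s .
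\]
The list $\mathcal P_s^J$ has length at most $e^{CJm}$, and its members satisfy $\|P\|_*\le1$ and $|P(z)|\le e^{CJm}N_a(z)^s$. The constant $C$ is absolute.
\end{lemma}

\subsection{Analysis of Balancing Weights}
\begin{theorem}[Local Averages]\label{thm:bal}
For every $A\ge1$ there is $L_0=L_0(A,K)$ such that the following holds for $L\ge L_0$. Suppose that $|\cC|\le k$, that $\mathcal E(\cC)\le R/L$, and that each $a'\in\cC$ has a chart accurate at $(a',R)$. In case (b), suppose also that $R\ge32$. Let $a\in\R^p$, and let
\[
L\le\lambda=R/r\le L^3,\qquad\nu\le Ar,\qquad\deg b\le2m,\qquad\|b\|_*\le1 .
\]
Let $v=0$ or $v\sim\cN(0,I_p)$. Then with probability at least $1-e^{-Am}$, Algorithm~\ref{alg:bal} returns $\Psi_{a,r}(b,v)$ within $e^{-Am}$, using $e^{O(\lambda^2m)}$ operations and evaluations of $b$. The same holds if each response is altered by at most $r/n$.
\end{theorem}

The precision $A$ is arbitrary, while the accuracy \eqref{eq:acc} required of the input is fixed. For this reason the rounds can be chained without loss.

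\subsection{Exact Recovery and Overall Guarantee}
The main theorem needs no separation between the parameters.

\begin{theorem}[Recovery under an Unknown Design]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $\nu\le K\varepsilon$. For a suitable constant $L$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a set $\cC'$ with $|\cC'|\le k$ and $\mathcal E(\cC')\le\varepsilon$. Its sample size and running time are at most
\[
\Big(\frac{2pk\log(4/\varepsilon)}{\alpha\,\wmin\,\delta}\Big)^{C}.
\]
The constants $L$ and $C$ depend only on $K$ in case (a), and only on $K$ and $\varepsilon$ in case (b).
\end{theorem}

A preliminary regression makes the sample size linear in the dimension.

\begin{lemma}[Dimension Reduction]\label{lem:dim}
Suppose the noise is centered given the label, and $\nu\le K$. Let $\sigma\in(0,1)$. From $C(K)\,p\,(\alpha\wmin^2\sigma^4\delta)^{-3}$ samples one can compute in polynomial time a matrix $U$ with $\min(p,k)$ orthonormal columns such that, with probability at least $1-\delta$, $\|\beta_j-UU^\top\beta_j\|\le\sigma$ for all $j$.
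\end{lemma}

\begin{corollary}[Consistency and Exact Recovery]\label{cor}
Suppose the parameters are at mutual distance at least a given $\Delta\in(0,1]$, and the noise is centered given the label. Each of the following holds with probability at least $1-\delta$, in time polynomial in the sample size.
\begin{enumerate}
\item If $\nu\le K\Delta$ and $\varepsilon\in(0,1)$, then $p\,\big(2k/(\alpha\wmin\Delta\varepsilon\delta)\big)^C$ samples give $k$ estimates with $\|\widehat\beta_j-\beta_j\|\le\varepsilon$ for all $j$, up to relabeling.
\item If $\nu=0$, then $p\,\big(2k\log(3p)/(\alpha\wmin\Delta\delta)\big)^C$ samples give $\{\beta_1,\ldots,\beta_k\}$ exactly.
\end{enumerate}
The exponent $C$ depends only on $K$ in case (a), and only on $K$ and $\Delta$ in case (b).
\end{corollary}

\begin{remark}[Sample Complexity]
Even with known labels, exact recovery needs $kp$ equations, so the dependence on $p$ is optimal up to logarithms. The exponent has to grow with the ratio $\nu/\varepsilon$. To see this, take $p=1$, $x\sim\cN(0,1)$ and noise $\cN(0,\sigma^2)$. By \eqref{eq:window}, $1-\psi$ vanishes at $1$ to order $q+1$. So the signed measure with mass $1$ at $0$ and mass $-\gamma_l$ at $l/(2q)$ has vanishing moments up to order $q$. Its masses are integers, and its normalized positive and negative parts are mixtures with weights at least $\wmin=9^{-q}$. Their supports are at Hausdorff distance at least $1/2$. By Taylor's formula, the two laws of $(y,x)$ are within $\E|x/\sigma|^q/\sqrt{q!}\le(\sqrt2/\sigma)^q$ in total variation. Accuracy $1/5$ therefore needs $(1/\wmin)^{\Omega(\log\sigma)}$ samples for large $\sigma$.
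\end{remark}

\begin{remark}[Time Complexity]
The exponent given by the proof is very large. The result establishes polynomial complexity and is not a practical method, so we report no experiments. We do not know whether the exponent can be made independent of $\Delta$ in case (b).
\end{remark}

\begin{remark}[The Design Condition]
Some assumption beyond sub-Gaussianity and isotropy is necessary. If $x$ is uniform on $\{\pm1\}^2$, the balanced mixtures $\{\pm(1,0)\}$ and $\{\pm(0,1)\}$ give the same law of $(y,x)$.
\end{remark}

\section{Proofs}\label{sec:proofs}
We use \eqref{eq:m} without comment to bound factors such as $kp$, $k^6$, $k/\alpha$, $1/\wmin$ and $4(m+1)^2$ by $e^m$.

\subsection{Proof of Theorem \ref{thm:chart}}
Put $\vartheta=e^{-15m}$. Let $\mu$ place mass $\omega_je^{-m\|u_j\|^2}$ at each $u_j$ with $\|u_j\|\le10$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The matrix $\Sigma_s=\int\chi_s\chi_s^\top d\mu$ has rank at most $k$. Since $\|\chi_s(u)\|\le\|u\|^s$,
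\[
\|\widehat\Sigma_s-\Sigma_s\|_{\rm op}\le kp\,e^{-50m}+100^me^{-100m}\le\vartheta^3 .
\]
The eigenvalue threshold is $\vartheta^2$, so $V_s$ has at most $k$ columns by Weyl's inequality. Let $\bar V_s$ hold the remaining eigenvectors of $\widehat\Sigma_s$. Then, for all complex vectors $w$,
\begin{equation}\label{eq:spec}
\|w\|\le\frac2\vartheta\|\ip w{\phi_s}\|_\mu,\qquad\|V_s^\top\Sigma_s\bar V_s\|_{\rm op}\le\vartheta^3,\qquad\int\|\bar V_s^\top\chi_s\|^2d\mu\le2k\vartheta^2 .
\end{equation}
The quantity $\|u^{\otimes s}-U_s\phi_s(u)\|^2=\|u\|^{2s}-\|\phi_s(u)\|^2$ equals $\sum_{i\le s}\|u\|^{2(s-i)}\|\bar V_i^\top\chi_i(u)\|^2$, by induction on $s$. Its integral is therefore at most $2km\,100^m\vartheta^2$.

By homogeneity, fix $z$ with $N_a(z)=1$, and let $\ell(u)=\ip zu$. On the support of $\mu$ we have $|\ell|\le10$ and $\ell^s(u)=\ip{\Pi_sz^{\otimes s}}{u^{\otimes s}}$. The vector $w_s=U_s^\top\Pi_sz^{\otimes s}$ has norm at most $e^m$, and
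\begin{equation}\label{eq:best}
\|\ell^s-\ip{w_s}{\phi_s}\|_\mu\le e^m\sqrt{2km}\,10^m\vartheta\le\varsigma:=e^{2m}10^m\vartheta .
\end{equation}
Let $Q_s$ be the orthogonal projection of $L^2(\mu)$ onto the span of the coordinates of $\phi_s$. Let $f_s=\ip{\phi_s(z)}{\phi_s(\cdot)}$ and $\epsilon_s=\|f_s-\ell^s\|_\mu$, so the error at $s=0$ vanishes. We have
\[
\ell f_{s-1}=f_s+\ip{\bar V_s^\top\chi_s(z)}{\bar V_s^\top\chi_s(\cdot)} .
\]
By the first two bounds in \eqref{eq:spec}, $Q_s$ maps the last term to a function of norm at most $2\vartheta^2\|\chi_s(z)\|$. If $\epsilon_{s-1}\le1$, the first bound also gives $\|\chi_s(z)\|\le\sqrt p\,\|\phi_{s-1}(z)\|\le4\sqrt p\,10^m/\vartheta$ (trivially so for $s=1$). Hence $\|f_s-Q_s(\ell f_{s-1})\|_\mu\le\varsigma$. Together with \eqref{eq:best}, this yields
\[
\epsilon_s\le\varsigma+\|Q_s(\ell f_{s-1}-\ell^s)\|_\mu+\|Q_s\ell^s-\ell^s\|_\mu\le10\epsilon_{s-1}+2\varsigma .
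\]
By induction, $\epsilon_s\le10^m\varsigma\le e^{-8m}$. A point with $\|u_j\|\le1$ has mass at least $e^{-2m}$, which gives the second bound in \eqref{eq:acc}. The first follows from $\|\phi_s(z)\|\le\|w_s\|+2(\epsilon_s+\varsigma)/\vartheta\le e^{7m}$. \qed

\subsection{Proof of Theorem \ref{thm:bal}}\label{sec:pfbal}
In this proof $C,c>0$ depend on $A$ and $K$ but not on $L$ or $\lambda$, and $L_0$ is large in terms of these constants. An event is \emph{likely} if it fails with probability at most $e^{-\lambda m}$. Assign each $j$ to a center within $R/L$ of $\beta_j$, and call $j$ near or far according to that center.

\paragraph{Choice of frequencies.} Outside an event of probability $e^{-(A+1)m}$, we have $|\ip v{u_j}|\le C\sqrt m\|u_j\|$ for all $j$. By Lemma~\ref{lem:poly}(i), there is then $C_1=C_1(A)$ such that
\begin{equation}\label{eq:G}
|G(u_j)|\le\exp(-m\|u_j\|^2+C_1m\|u_j\|)\le e^{C_1^2m}.
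\end{equation}
Set $q=\lceil C_1^2+2A+4\rceil m$. Choose a constant $\rho$ such that $|G(u_j)|\le9^{-q}e^{-(A+2)m}$ whenever $\|u_j\|>\rho$. The binomial theorem applied to \eqref{eq:window} gives
\[
\sum_l|\gamma_l|\le9^q,\qquad|\psi(w)-1|\le8^q|1-w|^q\quad\text{for }|w|=1 .
\]
Let $\eta^{(j)}$ have the noise law of component $j$. For $x\sim\cD$ and $\|u_j\|\le\rho$, the variable $Y_j=\ip x{u_j}+\eta^{(j)}/r$ is $C$-sub-Gaussian. Take $\tau=c/\sqrt m$ with $c$ small enough that
\begin{equation}\label{eq:flat}
\E|\psi(e^{\ii\tau Y_j})-1|\le(8\tau)^q\E|Y_j|^q\le(C\tau\sqrt q)^q\le e^{-q}.
\end{equation}
All frequencies now satisfy $c\sqrt m\le t_l\le C\sqrt m$.

If step 1 returns $0$, then $\|u_j\|\ge\lambda/16>\rho$ for all $j$, and the answer is correct. Assume it does not. Far indices have $\|u_j\|\ge\lambda/8>\rho$. Near indices have $\|u_j\|\le\lambda/2$ and $\|\beta_j-a_0\|\le R$. In case (b) the set $\cC$ has diameter at most $2+2R/L\le R/8$, so every center is near.

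\paragraph{The polynomial $B$.} Given $v$, the variables $b(u_j)e^{\ip{z_i}{u_j}}$, $i\le n_1$, are independent with mean $G(u_j)$. For near $j$ their modulus is at most $e^{C_1\lambda m}$. By Chebyshev's inequality, their average is likely within $e^{-\lambda m}$ of $G(u_j)$ for all near $j$. By Lemma~\ref{lem:gauge} with $T=2\lambda^{1.1}m$ and a Gaussian tail bound, it is also likely that
\[
\lambda N_{a_0}(z_i)\le X\quad\text{and}\quad\lambda|\ip{z_i}{d_0}|\le X\quad\text{for all }i,\qquad X:=C\lambda^{1.55}m .
\]
Put $\tilde u_j=u_j/\lambda+d_0=(\beta_j-a_0)/R$, so that $e^{\ip{z_i}{u_j}}=e^{-\lambda\ip{z_i}{d_0}}e^{\lambda\ip{z_i}{\tilde u_j}}$. By Lemmas~\ref{lem:amp} and \ref{lem:poly}(v), for near $j$ the value $B(u_j)$ differs from the above average by at most $\lambda^{2m}e^X(e^{-Jm}e^X+2^{-Jm}e^{2X})$. Therefore
\begin{equation}\label{eq:BG}
|B(u_j)-G(u_j)|\le2e^{-\lambda m}\quad\text{for near }j.
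\end{equation}
The degree of $B$ is at most $D=(J+2)m\le M$. By \eqref{eq:expand} and Lemmas~\ref{lem:amp} and \ref{lem:poly}(i), $\|B\|_*\le e^{2X+CJm}\le e^{C\lambda^{1.6}m}$. Lemma~\ref{lem:poly}(ii) then gives
\begin{equation}\label{eq:H}
\|B(d+\gamma\zeta/t_l)\|_{L^4}\le\|B\|_*(C\lambda)^D\le H\qquad\text{for }\|d\|\le\lambda,\ |\gamma|\le2 .
\end{equation}
From now on we condition on such $v$ and $B$.

\paragraph{The features.} Let $z$ denote either $x$ or $x+\zeta$, with $x\sim\cD$. By Lemma~\ref{lem:gauge}, $\|N_{a'}(z)^s\|_{L^4}\le(C\sqrt M)^s$ for $s\le M$. With $Q=e^{C\lambda^{1.9}m}$, Lemma~\ref{lem:amp} gives
\begin{equation}\label{eq:Q}
|\cF_{a'}|\le Q,\qquad\|P(z)\|_{L^4}\le Q\quad\text{for }P\in\cF_{a'} .
\end{equation}
Let $j$ be assigned to $a'$, and put $w_j=u_j-d_{a'}=(\beta_j-a')/r$. Then $\|w_j\|\le\lambda/L\le\lambda^{2/3}$. Define
\[
f_{jl}(z)=e^{\ii t_l\ip z{w_j}},\qquad P_{jl}(z)=\sum_{s=0}^M\frac{(\ii t_l\lambda)^s}{s!}\,\kappa_s^{J'}(z,w_j/\lambda).
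\]
By \eqref{eq:expand}, $P_{jl}$ is a linear combination of $\cF_{a'}$ whose coefficients have total modulus at most $e^{t_l\lambda\sqrt m}e^{CJ'm}\le Q$. By Lemmas~\ref{lem:amp} and \ref{lem:poly}(v),
\begin{align}
\|f_{jl}(z)-P_{jl}(z)\|_{L^2}&\le2^{-M}\big\|e^{2t_l|\ip z{w_j}|}\big\|_{L^2}+e^{-J'm}\sum_{s\le M}\frac{(Ct_l\lambda\sqrt M)^s}{s!}\notag\\
&\le2^{-M}e^{C\lambda^{4/3}m}+e^{-J'm}(C\lambda)^M\le e^{-M/2}.\label{eq:res}
\end{align}

\paragraph{Population weights.} Let $\E_0$ denote expectation with $x\sim\cD_0$. We claim that there are random variables $S_l$, defined jointly with $x$, such that $\E_0|S_l|^2\le H^2$ and the following holds. For every $f=e^{\ii t_l\ip\cdot{d_{a'}}}P$ with $P\in\cF_{a'}$,
\begin{equation}\label{eq:pop}
\Big|\E_0[S_lf(x)]-\mathbf 1\{a'\text{ near}\}\,\E_0\big[B(\nabla/\ii t_l)f(x)\big]\Big|\le e^{-c\lambda^2m}.
\end{equation}
Since $\cD_0\le\cD/\alpha$, moment bounds under $\cD$ pass to $\cD_0$ at the cost of a factor $1/\alpha$.

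In case (a), write $x=\xi+g$ and let $S_l=\E_{g'}B((g+\ii g')/\ii t_l)$. Then $\|S_l\|_{L^4}\le H$ by \eqref{eq:H}. For near $a'$, the left side of \eqref{eq:pop} vanishes by Lemma~\ref{lem:poly}(iii). For far $a'$ we have $\|d_{a'}\|\ge\lambda/4$. Given $\xi$, the product $S_lP(\xi+g)$ is a polynomial in $g$ of degree at most $2M$. By Lemma~\ref{lem:poly}(iv),
\[
|\E_0[S_lf(x)]|\le2^Me^{-t_l^2\lambda^2/64}\,HQ/\alpha\le e^{-c\lambda^2m}.
\]

In case (b), all centers are near. Put $M'=\lceil\lambda^3\rceil m$. By Lemma~\ref{lem:bern}, the functional $f\mapsto\E_0[B(\nabla/\ii t_l)f]$ on polynomials of degree at most $M'$ has $L^2(\cD_0)$ norm at most $\|B\|_*(C\lambda^{3/2})^D\le H$. Let $S_l$ represent it. Given $f$ as in \eqref{eq:pop}, let $\tilde f$ be obtained by truncating the exponential series at degree $M'-M$. The left side of \eqref{eq:pop} vanishes for $\tilde f$. For $x\sim\cD_0$ and $z\in\{x,x+\zeta\}$, Lemma~\ref{lem:poly}(v) gives
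\[
\|(f-\tilde f)(z)\|_{L^2}\le2^{M-M'}e^{C\lambda^2m}Q/\alpha\le e^{-M'/2}.
\]
By Lemma~\ref{lem:poly}(iii) and \eqref{eq:H}, the left side of \eqref{eq:pop} for $f$ is at most $2He^{-M'/2}$. This proves the claim.

\paragraph{Feasibility.} Let $\iota_i$ indicate that $x_i$ was drawn from $\cD_0$, and in that case let $S_{il}$ be the accompanying copy of $S_l$. Consider the point
\[
\pi_i=\iota_i/\alpha,\qquad h_{il}=\iota_iS_{il}/\alpha .
\]
By Lemma~\ref{lem:poly}(iii), for near $a'$ and $f$ as above,
\[
e^{\ii t_l\ip x{d_{a'}}}\,\E_\zeta\cT_{a'l}P(x)=e^{\ii t_l\ip x{d_{a'}}}B(d_{a'}+\nabla/\ii t_l)P(x)=B(\nabla/\ii t_l)f(x).
\]
So $|\E\,\Gamma_{a'l}(P)|$ is the left side of \eqref{eq:pop}, for near and far centers alike.

The part of $\Gamma_{a'l}(P)$ containing $h$ is an average of $n$ independent terms with $L^{4/3}$ norm at most $HQ/\alpha$. By Lemma~\ref{lem:cited}(ii), its mean absolute deviation is at most $CHQn^{-1/4}/\alpha$. The part containing $\pi$ is an average of $n^2$ terms with $L^2$ norm at most $HQ/\alpha$. Two of these terms are independent unless they share a sample or a $\zeta_i$, so the variance is at most $2(HQ/\alpha)^2/n$. Also $\mathrm{Var}(\frac1n\sum_i\pi_i)\le1/(\alpha n)$ and $\E|h_{il}|^2\le H^2/\alpha$.

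There are at most $k(q+1)Q+1$ constraints with tolerance $\epsilon_0$. By Markov's inequality, it is likely that our point satisfies the norm constraints, and satisfies the others with tolerance $\epsilon_0^2$. The sum of the squared left sides of the latter is then below $\epsilon_0^2/2$. This sum is a convex quadratic on the product of a box and balls, and its coefficients are likely bounded by $e^{O(\lambda^2m)}$. Projected gradient descent minimizes it within $\epsilon_0^2/2$ in $e^{O(\lambda^2m)}$ operations, which solves step 5.

\paragraph{Accuracy of any solution.} Let $(\pi,h)$ be the solution found. Let $j$ be assigned to $a'$, and put $\varrho=f_{jl}-P_{jl}$. The constraints imply
\[
|\Gamma_{a'l}(f_{jl})|\le Q\epsilon_0+H^2\Big(\frac1n\sum_i|\varrho(x_i)|^2\Big)^{1/2}+\frac1{\alpha n}\sum_i|\cT_{a'l}\varrho(x_i)| .
\]
The right side does not depend on the solution. By \eqref{eq:H} and \eqref{eq:res}, its mean is at most $Q\epsilon_0+(H^2+H/\alpha)e^{-M/2}$. So it is likely at most $e^{-\lambda m}$ for all $j$ and $l$.

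For near $j$ we have $\cT_{a'l}f_{jl}=\widehat B_{jl}f_{jl}$, where $\widehat B_{jl}=\frac1n\sum_iB(d_{a'}+\bar\zeta_i/\ii t_l)f_{jl}(\zeta_i)$. This number has mean $B(u_j)$ and variance at most $H^2e^{C\lambda^{4/3}m}/n$. Using \eqref{eq:BG}, it is therefore likely that for all $j$ and $l$,
\begin{equation}\label{eq:each}
\Big|\frac1n\sum_ih_{il}e^{\ii t_l\ip{x_i}{u_j}}-\mathbf 1\{j\text{ near}\}\,G(u_j)\,\frac1n\sum_i\pi_ie^{\ii t_l\ip{x_i}{u_j}}\Big|\le Ce^{-\lambda m}.
\end{equation}

\paragraph{Ensemble.} Condition on everything except the labels and the noise. This fixes the weights. The sum in step 6 then has standard deviation at most $9^qH^2/\sqrt n$, so it is likely within $e^{-\lambda m}$ of its conditional mean. To compute that mean, multiply the difference in \eqref{eq:each} by $\omega_j\gamma_l\,\E e^{\ii t_l\eta^{(j)}/r}$ and sum over $j$ and $l$. The mean is within $C9^qe^{-\lambda m}$ of
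\[
\sum_{j\text{ near}}\omega_jG(u_j)\theta_j,\qquad\theta_j=\frac1n\sum_i\pi_i\,\E_{\eta}\,\psi\big(e^{\ii\tau(\ip{x_i}{u_j}+\eta^{(j)}/r)}\big).
\]
If $\|u_j\|>\rho$, then $|\theta_j|\le2\cdot9^q$, so both $|G(u_j)|$ and $|G(u_j)\theta_j|$ are at most $2e^{-(A+2)m}$. If $\|u_j\|\le\rho$, then $j$ is near, and $\pi_i\le1/\alpha$ gives
\[
|\theta_j-1|\le\epsilon_0+\frac1{\alpha n}\sum_i\E_\eta\big|\psi\big(e^{\ii\tau(\ip{x_i}{u_j}+\eta^{(j)}/r)}\big)-1\big| .
\]
By \eqref{eq:flat} and Markov's inequality, outside an event of probability $e^{-(A+1)m}$ the last term is at most $e^{-q+(A+2)m}$ for all such $j$. By \eqref{eq:G} and the choice of $q$, we get $|G(u_j)(\theta_j-1)|\le2e^{-(A+2)m}$.

Finally, altering the responses by at most $r/n$ leaves the weights unchanged and moves the output by at most $C9^qH^2\sqrt m/n$. The errors add up to less than $e^{-Am}$, and so do the failure probabilities. \qed

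\subsection{Proof of Theorem \ref{thm:main}}
Take $A=10^5K$, and let $L\ge\max(L_0(A,K),32)$ be a power of $4$. In case (b), require also $L\ge32/\varepsilon$. We show that each round begins with $|\cC|\le k$, $\mathcal E(\cC)\le R/L$ and accurate charts. This holds initially. Indeed $\|\beta_j/R\|\le e^{-2m}$, so the empty chart satisfies \eqref{eq:acc}.

Within a round, every scale $r$ that is used satisfies $L\le R/r\le L^3$ and $r\ge\varepsilon/100$, so $\nu\le Ar$. Also $R\ge L\varepsilon$. Thus Theorem~\ref{thm:bal} applies to each call, conditionally on the history before its vector $v$ is drawn. Assume for now that all calls succeed.

\paragraph{Candidates.} Suppose $|\cC'|\le k$ and $\mathcal E(\cC')\le r_0$. Fix $j$, and pick $a\in\cC'$ with $\|u_j\|\le100$. The function
\[
\Lambda_i(v)=\exp\big(-m\|u_i\|^2+\sqrt{2m}\,\ip v{u_i}\big)
\]
is the density of $\cN(\sqrt{2m}\,u_i,I_p)$ with respect to $\cN(0,I_p)$. Write $v=\sqrt{2m}\,u_j+g$, and call $v$ good if $|\ip gw|\le\sqrt{2m}\|w\|$ for $w=u_j$ and for all $w=u_i-u_j$. For good $v$, with $D_i=\|u_i-u_j\|$,
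\[
e^{-m}\le\Lambda_j(v)\le e^{10200m},\qquad\Lambda_i(v)/\Lambda_j(v)\le e^{-mD_i(D_i-2)} .
\]
The good set has probability at least $1/2$ under $\cN(\sqrt{2m}\,u_j,I_p)$, and hence at least $e^{-10200m}/2$ under $\cN(0,I_p)$. So some draw is good, except with probability $\exp(-e^{100m}/2)$. For that draw, $\Psi_{a,r}(1,v)\ge e^{-2m}$ and
\[
\Big\|\frac{\Psi_{a,r}(u,v)}{\Psi_{a,r}(1,v)}-u_j\Big\|\le3+\sum_{i:D_i>3}\frac{\omega_i}{\omega_j}D_ie^{-mD_i}\le4 .
\]
The estimation errors move this ratio by less than $1$. Hence some candidate is within $5r$ of $\beta_j$.

\paragraph{Pruning.} Such a candidate $a''$ has $\Psi_{a'',5r}(1,0)\ge e^{-2m}$ and is kept. Conversely, every kept candidate has $\Psi_{a'',5r}(1,0)\ge e^{-4m}$, so it lies within $10r$ of some parameter. No two points of the new $\cC'$ can be within $10r$ of the same parameter, so $|\cC'|\le k$. By maximality, $\mathcal E(\cC')\le25r=r_0/4$.

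\paragraph{Ensemble.} After the inner loop, $\mathcal E(\cC')\le R/L^2$. By Theorem~\ref{thm:chart}, the new charts are accurate at scale $R/L$. This restores the invariant. There are at most $1+\log_4(e^{2m}/\varepsilon)\le e^m$ inner iterations in total, and so at most $e^{10400m}$ calls to Algorithm~\ref{alg:bal}. A union bound shows that the failure probability is at most $e^{-m}\le\delta$. Each call costs $e^{O(L^6m)}$, and a run that exceeds the resulting budget is stopped. \qed

\subsection{Proof of Corollary \ref{cor}}
It is enough to bound the failure probability by a constant multiple of $\delta$.

\paragraph{Part 1.} Choose the least $m\ge\log(2/\varepsilon)$ that satisfies \eqref{eq:m} for dimension $\min(p,k)$ and accuracy $\Delta/8$. Apply Lemma~\ref{lem:dim} with $\sigma=\Delta e^{-C'm}$, for a large constant $C'$. The vectors $U^\top\beta_j$ are $\Delta/2$-separated, and $U^\top x$ is $K$-sub-Gaussian. Case (a) is preserved by this projection. In case (b), the proof of Theorem~\ref{thm:bal} used the form of $\cD_0$ only through the gradient inequality of Lemma~\ref{lem:bern}, which is also preserved.

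Run Algorithm~\ref{alg:main} on the pairs $(y_i,U^\top x_i)$, with accuracy $\Delta/8$ and with $8K$ in place of $K$. The responses differ from those of the projected model by $\ip{x_i}{\beta_{Z_i}-UU^\top\beta_{Z_i}}$. For $C'$ large, with probability $1-\delta$ all $e^{O(m)}$ of these differences are within the tolerance of Theorem~\ref{thm:bal}. The algorithm stops with $r_0\in(\Delta/32,\Delta/8]$ and returns exactly one point $a$ within $r_0$ of each $U^\top\beta_j$.

At this point and at scale $r_0$, we have $\|u_j\|\le1$ and $\|u_i\|\ge3$ for $i\ne j$. Component $j$ contributes at least $e^{-2m}$ to $\Psi_{a,r_0}(1,0)$. The other components contribute at most $3e^{-9m}$ to it and to $\Psi_{a,r_0}(u,0)$. Since $R/r_0\in[L,L^2]$, Theorem~\ref{thm:bal} applies with the last charts, and the estimated ratio of these two averages is within $e^{-m}$ of $u_j$. Mapping back by $U$ gives error at most $e^{-m}+\sigma\le\varepsilon$.

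\paragraph{Part 2.} Put $n'=\lceil C(p+\log(k/\delta))/(\alpha\wmin)\rceil$ and $\theta=\Delta/(8k)$. Apply Part 1 with $\varepsilon=\theta/(CK\sqrt{\log(2n'/\delta)})$, and draw $n'$ fresh samples. Give a sample the label $j$ if $j$ is the only index with $|y_i-\ip{x_i}{\widehat\beta_j}|\le\theta$, and discard it if there is no unique such index. With probability $1-\delta$, the true label passes this test for every sample, so all assigned labels are correct.

By Lemma~\ref{lem:bern}, a sample with $x_i\sim\cD_0$ passes the test for a given wrong label with probability at most $4\theta/\Delta=1/(2k)$. By a Chernoff bound, with probability $1-\delta$ each component retains at least $p$ samples from $\cD_0$. These span $\R^p$ almost surely, because $\cD_0$ has a density. Solving the $k$ linear systems gives the parameters. \qed

\section{Proofs of Technical Lemmas}\label{sec:tech}
\subsection{Proof of Lemma \ref{lem:gauge}}
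The first two terms of $N_a$ are controlled by a union bound over the $p$ coordinates and the $k$ directions. For the third, apply Lemma~\ref{lem:cited}(i) to the real and imaginary parts of $z-\E z$. Each real standard Gaussian vector can be written as $(\zeta+\bar\zeta)/\sqrt2$. So on a suitable probability space,
\[
z=\E z+CK'(\zeta_1+\cdots+\zeta_{12}),\qquad\|\E z\|\le CK',
\]
where the $\zeta_i$ are standard complex Gaussian vectors, possibly dependent.

Let $S\in W_s$ be a unit tensor, with $1\le s\le m$. Take $l=\lceil T/s\rceil$, so that $T\le sl\le2T$. By Lemma~\ref{lem:poly}(ii) and Markov's inequality,
\[
\Prob\big[|\ip S{\zeta_i^{\otimes s}}|>(C\sqrt T)^s\big]\le\Big(\frac{sl}{C^2T}\Big)^{sl}\le e^{-3T}.
\]
Since $\dim W_s\le k$, a union bound over orthonormal bases shows that, with probability at least $1-e^{-2T}$, we have $\|\Pi_s\zeta_i^{\otimes s}\|\le\sqrt k(C\sqrt T)^s$ for all $i$ and all $s\le m$.

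The space $W_s$ consists of symmetric tensors, and it is contained in $W_{s_0}\otimes\cdots\otimes W_{s_{12}}$ whenever $s_0+\cdots+s_{12}=s$. The multinomial theorem therefore gives
\[
\|\Pi_sz^{\otimes s}\|\le(CK')^s\sum_{s_0+\cdots+s_{12}=s}\binom{s}{s_0,\ldots,s_{12}}\prod_{i=1}^{12}\|\Pi_{s_i}\zeta_i^{\otimes s_i}\|\le k^6(C'K'\sqrt T)^s .
\]
As $k^6\le e^m$, the tail bound follows. Integrating it gives the moment bound. \qed

\subsection{Proof of Lemma \ref{lem:amp}}
Write $\ell=\ip zu$. From $(1-\ell X)F=1-E$ we obtain the identity of formal power series
\[
\frac1{1-\ell X}=F\cdot(1+E+\cdots+E^{2J-1})+\frac{E^{2J}}{1-\ell X}.
\]
So $\ell^s-\kappa_s^J$ is the coefficient of $X^s$ in the last term. Take $u=u_j$ and, by homogeneity, $N_a(z)=1$. Then $|\ell|\le1$. By \eqref{eq:acc}, the coefficients $E_i=\ell f_{i-1}-f_i$ of $E$ satisfy $|E_i|\le2e^{-2m}$ for $i\le m$, and $|E_{m+1}|\le2$.

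The coefficient in question is a sum of at most $(m+1)^{2J}$ products $E_{i_1}\cdots E_{i_{2J}}\ell^{\,s-i_1-\cdots-i_{2J}}$. Since $s\le Jm$, fewer than $J$ of the indices in a product equal $m+1$. The sum is therefore at most $(4(m+1)^2e^{-2m})^J\le e^{-Jm}$ in modulus.

The expansion \eqref{eq:expand} has at most $2J\,(2(m+1)kp)^{2J}$ terms. Each $P$ is a product of at most $2J$ factors. A factor of degree $i$ has $\|\cdot\|_*\le1$, and its modulus at $z$ is at most $\sqrt p\,e^{7m}N_a(z)^i$. The remaining claims follow. \qed

\subsection{Proof of Lemma \ref{lem:dim}}
We may assume $p>k$. We have $\E[y^2\mid x]=x^\top M^*x+c^*$, where $M^*=\sum_j\omega_j\beta_j\beta_j^\top$ and $0\le c^*\le K^2$. Consider the functions $f(x)=x^\top Mx+c$ with $M\succeq0$, $\mathrm{tr}\,M\le1$ and $0\le c\le K^2$. By convexity, $\E(y^2-f(x))^4\le C$ uniformly over this class.

Let $\mathcal H(s)=s^2$ for $|s|\le T$, and $\mathcal H(s)=2T|s|-T^2$ otherwise. This loss is convex and $2T$-Lipschitz, and $0\le s^2-\mathcal H(s)\le s^4/T^2$. Given $n\ge p$ samples, let $\widehat f$ minimize $\frac1n\sum_i\mathcal H(y_i^2-f(x_i))$ over the class within $T^{-2}$. This is a convex problem.

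For independent random signs $s_i$, a net argument and Bernstein's inequality give $\E\|\frac1n\sum_is_ix_ix_i^\top\|_{\rm op}\le C\sqrt{p/n}$. So the class has Rademacher complexity at most $C\sqrt{p/n}$. Symmetrization and contraction \cite{LT91} bound the expected excess squared risk of $\widehat f$ by $C(T\sqrt{p/n}+T^{-2})$. This is $C(p/n)^{1/3}$ for $T=(n/p)^{1/6}$.

The excess squared risk equals $\E_x(\widehat f(x)-x^\top M^*x-c^*)^2$. By Lemma~\ref{lem:bern} with $s=D=2$, it is at least $\alpha\|\widehat M-M^*\|^2$. Let $U$ hold the top $k$ eigenvectors of $\widehat M$. Since $M^*$ has rank at most $k$, Weyl's inequality gives $\omega_j\|\beta_j-UU^\top\beta_j\|^2\le2\|\widehat M-M^*\|_{\rm op}$. Markov's inequality completes the proof. \qed

\section{Auxiliary Results}\label{sec:aux}
\begin{lemma}[Cited Results]\label{lem:cited}
\begin{enumerate}
\item[(i)] \textup{(\cite[Corollary 1.2]{HST26})} There is an absolute constant $C$ such that every centered $1$-sub-Gaussian vector in $\R^p$ has the law of $C(g_1+g_2+g_3)$, where $g_1,g_2,g_3$ are standard Gaussian vectors, possibly dependent.
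\item[(ii)] \textup{(\cite{BE65})} Independent centered real random variables satisfy $\E|\sum_iX_i|^s\le2\sum_i\E|X_i|^s$ for $1\le s\le2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Polynomials and Gaussians]\label{lem:poly}
Let $b,b'$ be polynomials with $\deg b\le D$, let $d\in\mathbb C^p$, and let $\gamma\in\mathbb C$.
\begin{enumerate}
\item[(i)] $\|bb'\|_*\le\|b\|_*\|b'\|_*$ and $|b(u)|\le\|b\|_*\max(1,\|u\|)^D$. If $\|d\|+|\gamma|\le1$, then $\|b(d+\gamma\,\cdot)\|_*\le\|b\|_*$.
\item[(ii)] If $b$ is homogeneous of degree $s$, then $\E|b(\zeta)|^{2l}\le(sl)!\,\|b\|_*^{2l}$ for integers $l\ge1$. In general, $\|b(d+\gamma\zeta)\|_{L^4}\le\|b\|_*(1+\|d\|+|\gamma|\sqrt{2D})^D$.
\item[(iii)] If $f$ is entire with at most exponential growth, then $b(\nabla)f(x)=\E[b(\bar\zeta)f(x+\zeta)]$ and $\E[b(\nabla)f(g)]=\E[b(g+\ii g')f(g)]$.
\item[(iv)] $|\E[b(g)e^{\ii\ip wg}]|\le2^{D/2}e^{-\|w\|^2/4}\|b(g)\|_{L^2}$ for $w\in\R^p$.
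\item[(v)] $|e^\gamma-\sum_{s\le D}\gamma^s/s!|\le2^{-D}e^{2|\gamma|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Symmetrizing a tensor does not increase its norm, and contracting it with $d$ multiplies the norm by at most $\|d\|$. With the binomial theorem this gives (i).

For multi-indices $I,I'$, we have $\E[\zeta^I\bar\zeta^{I'}]=I!\,\mathbf 1\{I=I'\}$. Hence $\E|\ip T{\zeta^{\otimes s}}|^2=s!\|T\|^2$ for symmetric $T$. Applying this to $b^l$ gives the first part of (ii). The second part follows from the case $l=2$ and the binomial theorem.

The same moments, applied to the Taylor series of $f$, give the first identity in (iii). The second is Gaussian integration by parts, because $\E_{g'}(g+\ii g')^I$ is the Hermite polynomial of index $I$.

The Hermite component of degree $s$ of $e^{\ii\ip wg}$ has squared norm $e^{-\|w\|^2}\|w\|^{2s}/s!$. Inserting $2^{D-s}\ge1$ bounds the sum over $s\le D$ by $2^De^{-\|w\|^2/2}$, which gives (iv). For (v), insert $2^{s-D}\ge1$ in the tail of the series.
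\end{proof}

\begin{lemma}[Smoothness of $\cD_0$]\label{lem:bern}
In both cases of Condition~\ref{cond}, every polynomial $f$ of degree at most $D$ satisfies $\E_0\|\nabla^sf\|^2\le D^s\,\E_0|f|^2$ for all $s\ge1$. Every unit projection of $\cD_0$ has density at most $1$.
\end{lemma}
\begin{proof}
Case (a) reduces to case (b) by conditioning on $\xi$. It suffices to treat real $f$ and $s=1$, which we do by induction on $D$. Let $\mathcal Lf=\mathrm{tr}\,\nabla^2f-\ip{\nabla\Phi}{\nabla f}$. All moments are finite and $\nabla\Phi$ grows at most linearly, so we may integrate by parts. This gives $\E_0\|\nabla f\|^2=-\E_0[f\mathcal Lf]$ and the integrated Bochner formula
\[
\E_0(\mathcal Lf)^2=\E_0\|\nabla^2f\|^2+\E_0\ip{\nabla^2\Phi\,\nabla f}{\nabla f}.
\]
By the induction hypothesis for the partial derivatives of $f$, the right side is at most $D\,\E_0\|\nabla f\|^2$. The Cauchy--Schwarz inequality completes the induction.

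On any line, the conditional density is $e^{-W}$ with $W''\le1$. For every $s$ we then have $1\ge e^{-W(s)}\int e^{-W'(s)t-t^2/2}\,dt\ge\sqrt{2\pi}\,e^{-W(s)}$. Averaging over parallel lines gives the density bound.
\end{proof}

\end{document}
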